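# Sharp Thresholds and Error Exponents for Ranking from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of the top $k$ of $n$ items from randomly sampled pairwise comparisons, with no model for the comparison probabilities. Shah and Wainwright showed that counting wins is optimal for this task up to a constant factor. We remove the constant factor from the theory: (a) we find the exact minimax sample complexity for every $k$, including the sparse regime of order $\log n$ comparisons per item, and prove a strong converse; (b) above the threshold, we find the exact polynomial rate of decay of the minimax error; and (c) we show that a weighted count of wins and losses attains both limits, whereas counting wins alone can require four times as much data. We also obtain sharp thresholds for the full ranking and for recovery with $h$ mistakes allowed. The latter threshold changes form at $h=\sqrt n$.

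## 1 Introduction

Tournaments, consumer surveys and crowdsourcing tasks all produce noisy comparisons between pairs of items. A common aim is to select the $k$ best items, or to order all of them. Without a model for the comparisons, an item is naturally scored by its probability of beating a random opponent. This paper asks exactly how many comparisons are needed to rank by this score.

Much of the literature assumes the Bradley–Terry–Luce (BTL) model, under which spectral and likelihood methods are rate-optimal [CS15, CFMW19]; see [YM26] for general comparison graphs. Other papers assume stochastic transitivity [CGMS17], study structured intransitive models [LC26], or choose the pairs adaptively [HSRW18, HSRW19].

Our starting point is the model-free theorem of Shah and Wainwright [SW18]. Suppose that each item takes part in $d$ comparisons on average, and that the $k$th and $(k+1)$th scores differ by at least $\alpha\sqrt{(\log n)/d}$. They prove that the Copeland rule, which counts wins, errs with probability at most $n^{-14}$ if $\alpha\ge8$. They also prove that every estimator has worst-case error at least $1/7$ if $\alpha\le1/7$. Chen, Zhou, Tian and Shen [CZTS22] improved the upper bound, while the converse stayed at $1/7$. He [He21] improved the upper bound for the full ranking and asked for a matching minimax converse. Chen, Gao and Zhang [CGZ22] found a sharp constant within the BTL model, on comparison graphs of degree much larger than $\log n$.

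We close the gap in the model-free problem. Our contributions are as follows.

- **Exact threshold.** We give a formula $d^*$ such that recovery succeeds when $d\ge(1+\epsilon)d^*$, while the minimax error tends to one when $d\le(1-\epsilon)d^*$.
- **Exact exponent.** For every bounded $\alpha$, we determine the minimax error up to a factor $n^{o(1)}$.
- **Optimal counting.** A linear combination of wins and losses attains these limits. For small gaps we compute the price of any fixed choice of weights, including the Copeland choice.
- **Other requirements.** We answer the question of He, and we find the sharp threshold under Hamming error for small gaps.

Section 2 sets up the problem and the estimator. Section 3 states the results, Section 4 proves them, and Section 5 lists what remains open.

## 2 Background and problem formulation

### 2.1 Problem statement

We use the observation model of [SW18]. Item $i$ beats item $j$ with unknown probability $M_{ij}=1-M_{ji}$. Each pair has $r$ trials, and each trial produces a comparison with probability $p\in(0,1]$. All trials are independent. Define the mean degree and the scores by
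$$d=(n-1)pr,\qquad \tau_i=\frac1{n-1}\sum_{j\ne i}M_{ij}.$$
The paper [SW18] includes a diagonal term $M_{ii}=1/2$ in the average and uses $npr$ in place of $d$. This gives the same ranking and changes $\alpha$ by the factor $\sqrt{1-1/n}$.

Write $\tau_{(1)}\ge\dots\ge\tau_{(n)}$ for the ordered scores and $S^*$ for the set of the top $k$ items. Let $\mathcal F_k(\Delta)$ be the set of matrices with $\tau_{(k)}-\tau_{(k+1)}\ge\Delta$. The minimax error is
$$\mathcal R=\inf_{\widehat S}\ \sup_{M\in\mathcal F_k(\Delta)}\mathbb P_M[\widehat S\ne S^*],$$
where $\widehat S$ ranges over all, possibly randomized, estimators that return $k$ items.

Reversing all outcomes exchanges $k$ with $n-k$, so we take $1\le k\le n/2$. We also take $n\ge6$ and $0<\Delta<1/2$. In asymptotic statements $n\to\infty$, and $k,p,r,\Delta$ may depend on $n$ in any way subject to $\limsup\Delta<1/2$. The number $\epsilon\in(0,1)$ is fixed.

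### 2.2 Feasible scores and a family of divergences

The bottom $n-k$ items must share the wins from comparisons among themselves, and the top $k$ items must share the losses from theirs. Averaging over each group gives
$$\tau_{(k+1)}\ge\tau_-:=\frac12-\frac k{2(n-1)},\qquad \tau_{(k)}\le\tau_+:=1-\frac{k-1}{2(n-1)}.$$
Thus no gap exceeds $\frac12+\frac1{2(n-1)}$, and every $M\in\mathcal F_k(\Delta)$ satisfies
$$\tau_{(k+1)}\in I:=[\tau_-,\ \tau_+-\Delta].$$
Note that $\tau_-\ge1/5$ and $\tau_+\ge3/4$. Define
$$H_s(a,b)=1-a^sb^{1-s}-(1-a)^s(1-b)^{1-s},$$
$$\Gamma_s=\min_{b\in I}H_s(b+\Delta,b),\qquad \ell_s=s\log k+(1-s)\log(n-k).\tag{1}$$
The function $H_s$ underlies the Chernoff–Hellinger divergence of community detection [AS15]. The minimum over $b$ accounts for the unknown location of the gap.

### 2.3 Weighted counting algorithm

Let $W_i$ and $L_i$ be the numbers of comparisons won and lost by item $i$. Given $s\in(0,1)$, let $b$ attain the minimum in (1), put $a=b+\Delta$, and set
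$$u=\log\frac ab,\qquad v=\log\frac{1-b}{1-a}.\tag{2}$$
Lemma 1 below shows that $b\le1/2$, so both weights are finite and positive. The estimator $\widetilde S_s$ returns the $k$ items with the largest values of
$$Z_i=uW_i-vL_i,$$
with ties broken arbitrarily. The weights come from a one-dimensional convex problem and do not depend on the data.

## 3 Main results

### 3.1 The sharp threshold for exact recovery

Define the critical degree and the error exponent by
$$d^*=\inf_{0<s<1}\frac{\ell_s}{\Gamma_s},\qquad \mathcal E=\sup_{0<s<1}\frac{(d\,\Gamma_s-\ell_s)_+}{\max\{s,1-s\}}.$$

**Theorem 1.**

(a) *For every $n\ge6$ and $s\in(0,1)$,*
$$\sup_{M\in\mathcal F_k(\Delta)}\mathbb P_M[\widetilde S_s\ne S^*]\le2e^{\ell_s-d\Gamma_s}.\tag{3}$$
*If $d\ge(1+\epsilon)d^*$, then for some $s$ this bound is at most $2(n-k)^{-\epsilon^2/30}$.*

(b) *Conversely, if $d\le(1-\epsilon)d^*$, then $\mathcal R\to1$.*

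(c) *If $d\Delta^2=O(\log n)$, then $\mathcal R=\exp\{-\mathcal E+o(\log n)\}$. This rate is attained by $\widetilde S_s$ for a suitable $s$.*

**Remarks.** First, the theorem needs no separate conditions on $p$ and $r$. It covers a single round robin as well as a sparse Erdős–Rényi comparison graph.

Second, $H_{1/2}(b+\Delta,b)$ is convex in $b$ and symmetric about $(1-\Delta)/2$. Hence $\Gamma_{1/2}\ge1-\sqrt{1-\Delta^2}\ge\Delta^2/2$. When $d\Delta^2=\alpha^2\log n$, the bound (3) with $s=1/2$ is therefore at most $n^{1-\alpha^2/2}$. At $\alpha=8$ this equals $n^{-31}$.

Third, the formulas simplify in the two main regimes. At the threshold, these correspond to $d\gg\log n$ and $d\asymp\log n$.

**Corollary 1.**

(a) *If $\Delta\to0$, then*
$$d^*\sim\frac{\big(\sqrt{\log k}+\sqrt{\log(n-k)}\big)^2}{2\Delta^2}.\tag{4}$$
*Suppose also that $\log k/\log n\to\kappa$ and $d\Delta^2=\alpha^2\log n$ with $\alpha$ fixed. Then the critical value of $\alpha$ is*
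$$\alpha^*=\frac{1+\sqrt\kappa}{\sqrt2},$$
*and for $\alpha>\alpha^*$,*
$$\frac{\log(1/\mathcal R)}{\log n}\to\begin{cases}(\sqrt2\,\alpha-1)^2-\kappa&\text{if }\alpha\le\sqrt2,\\ \alpha^2-1-\kappa&\text{if }\alpha\ge\sqrt2.\end{cases}$$

(b) *Suppose that $\Delta$ is fixed, $\log k/\log n\to\kappa$ and $k/n\to\rho$. Then, with $b_*=(1-\min\{\rho,\Delta\})/2$,*
$$\frac{d^*}{\log n}\to\inf_{0<s<1}\frac{s\kappa+1-s}{H_s(b_*+\Delta,b_*)}.$$
*This limit is $1/(1-\sqrt{1-\Delta^2})$ if $\Delta\le\rho$. It is $1/D_{\rm KL}(\mathrm{Ber}(\frac12+\Delta)\,\|\,\mathrm{Ber}(\frac12))$ if $\kappa=0$.*

The same tools settle the problem of recovering the full ranking. There, the smallest gap between consecutive scores is always at most $1/(n-1)$.

**Proposition 1.** *Let $\limsup n\Delta<1$, and consider all matrices whose consecutive ordered scores differ by at least $\Delta$. If $d\Delta^2\ge(1+\epsilon)\log n$, then sorting by $W_i-L_i$ recovers the full ranking with worst-case error tending to zero. If $d\Delta^2\le(1-\epsilon)\log n$, then the worst-case error of every estimator tends to one.*

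**Detailed comparison to related work.** For the Copeland rule, Chen et al. [CZTS22] prove the error bound $k(n-k)n^{-(1-1/n)p\alpha^2}$, and also $k(n-k)n^{-\alpha^2/(4-2p)}$ when $p\le1/2$. At $p=1$, the first bound already has the exponent $\alpha^2-1-\kappa$. Corollary 1(a) shows that this exponent is optimal for $\alpha\ge\sqrt2$, improves it for $\alpha^*<\alpha<\sqrt2$, and attains the optimum for every $p$. On the converse side, it raises the constant from $1/7$ to $\alpha^*$, and the error from $1/7$ to $1-o(1)$.

The numerator in (4) is familiar from Gaussian selection problems [HWX17, BNST18], and it appears in the BTL threshold of [CGZ22]. That result measures the gap in the BTL parameters and assumes a bounded dynamic range and superlogarithmic degree. Its converse needs at least order $\log^8n$ repetitions of each compared pair. Theorem 1 has none of these restrictions. In the sparse regime, Corollary 1(b) replaces the Gaussian formula by one that depends on both $\kappa$ and $\rho$.

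Thresholds of Chernoff type are known for planted models with specified distributions [AS15, HWX17]. In our problem the matrix is arbitrary and the location of the gap is unknown. Optimality of row sums in exponential families goes back to Huber [Hub63]. The achievable half of Proposition 1 is due to He [He21], and the converse answers the question posed there.

### 3.2 Counting with fixed weights

For fixed $c\in[0,1]$, consider the rule that ranks by $(1-c)W_i-cL_i$. The Copeland rule is the case $c=0$. Define
$$\phi(\tau)=\tau(1-\tau)+(1-p)(\tau-c)^2,\qquad\Phi_c=4\max_{\tau\in[\tau_-,\tau_+]}\phi(\tau).$$

**Theorem 2.** *Suppose that $\Delta\to0$.*

(a) *If $d\ge(1+\epsilon)\Phi_c\,d^*$, the worst-case error of this rule over $\mathcal F_k(\Delta)$ tends to zero.*

(b) *Conversely, if $d\le(1-\epsilon)\Phi_c\,d^*$, it tends to one.*

For $c=1/2$ we have $\phi(\tau)=\frac14-p(\tau-\frac12)^2$, so $\Phi_{1/2}=1$. Thus wins minus losses reaches the threshold for small gaps without any tuning.

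In general $\Phi_c\ge4\phi(\frac12)=1+(1-p)(1-2c)^2$. Every other fixed weight is therefore strictly suboptimal when $p$ stays away from one. When $p\to0$, the Copeland rule needs $\Phi_0=4-2k/n+o(1)$ times as many comparisons as the optimal rule.

### 3.3 Approximate recovery under Hamming error

Now call an estimate successful if $|S^*\setminus\widehat S|\le h$, that is, if its Hamming distance to $S^*$ is at most $2h$. As in [SW18], the relevant class $\mathcal F_{k,h}(\Delta)$ consists of the matrices with a unique top set and $\tau_{(k-h)}-\tau_{(k+h+1)}\ge\Delta$. Define
$$\Lambda_0=\log\frac n{h+1},\qquad\Lambda_1=\log\frac k{1+h^2/n},\qquad d_h^*=\frac{(\sqrt{\Lambda_0}+\sqrt{\Lambda_1})^2}{2\Delta^2}.$$

Our estimator is a count followed by a small random exchange.

1. Put $X_i=(W_i-L_i)/\sqrt d+\xi_i$, where the $\xi_i$ are independent standard normal variables conditioned to lie in $[-13,13]$. Let $X_{[1]}>\dots>X_{[n]}$ be the ordered values. Let $S_0$ contain the $k$ highest items, and put $t=(X_{[k]}+X_{[k+1]})/2$.
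2. Put $g=\lfloor h/\Lambda_0\rfloor$ and $h'=\lceil3h/2\rceil$. If $g=0$, return $S_0$.
3. If $X_{[k+1-h']}-t>t-X_{[k+h']}$, replace the $g$ lowest members of $S_0$ by $g$ uniformly random non-members. Otherwise, replace $g$ uniformly random members by the $g$ highest non-members.

**Theorem 3.** *Suppose that $\Delta\to0$, $0\le h\le k/2$ and $h=o(n)$.*

(a) *If $d\ge(1+\epsilon)d_h^*$, the worst-case failure probability of this estimator over $\mathcal F_{k,h}(\Delta)$ tends to zero.*

(b) *Conversely, if $d\le(1-\epsilon)d_h^*$, the worst-case failure probability of every estimator tends to one.*

The term $h^2/n$ has a simple origin. A blind guess of $h$ items hits about $h^2/n$ of those ranked $k-h+1,\dots,k$, and each hit pays for one mistake elsewhere.

For $k\asymp n$ and $h=n^\beta$ with $\beta<1$, the critical value of $\alpha$ is
$$\Big(\sqrt{1-\beta}+\sqrt{\min\{1,\,2-2\beta\}}\Big)\Big/\sqrt2,$$
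which has a kink at $\beta=1/2$. For $h=n^{1-o(1)}$, a range outside the converse of [SW18], the theorem also improves the order of their upper bound, from $\log n$ to $\log(n/h)$.

## 4 Proofs

We write "w.h.p." for "with probability tending to one". When proving a limit we pass to subsequences freely.

We use three standard facts. Let $S$ be a sum of independent centered variables, each bounded by $K$ in absolute value, with total variance $\sigma^2$.

- Bernstein's inequality [BLM13] states that $\mathbb P[S\ge x]\le\exp\{-x^2/(2\sigma^2+2Kx/3)\}$ for $x>0$.
- Kolmogorov's converse inequality [LT91, Lemma 8.1] states that $\mathbb P[S>x\sigma]\ge e^{-(1+o(1))x^2/2}$ when $x\to\infty$ and $xK/\sigma\to0$.
- The minimax theorem [Sio58] states that $\min\max=\max\min$ for a continuous convex–concave function on a product of compact convex sets.

### 4.1 Proof of Theorem 1

The three lemmas used here are proved at the end of this subsection. The first collects properties of $H_s$.

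**Lemma 1.** *Let $0<b<a<1$ and $s\in[0,1]$, and define $u,v$ by (2).*

(i) *$H_s(a,b)$ is convex in $(a,b)$ and concave in $s$.*

(ii) *With $y=b+x(a-b)$,*
$$H_s(a,b)=s(1-s)(a-b)^2\int_0^1(1-x)\left\{\frac1y\Big(\frac by\Big)^{1-s}+\frac1{1-y}\Big(\frac{1-b}{1-y}\Big)^{1-s}\right\}dx.$$

(iii) *The derivative of $x\mapsto H_s(a+x,b+x)$ at zero is $s(1-s)(\lambda_1-\lambda_0)$, where*
$$\lambda_0=\int_{-v}^ue^{sz}dz,\qquad\lambda_1=\int_{-v}^ue^{-(1-s)z}dz.$$
*For $0<s<1$, every minimizer in (1) lies in $I_0:=I\cap[0,\frac12]$.*

Suppose that $a$ and $b$ stay in a compact subset of $(0,1)$. Part (ii) then gives $H_s\asymp s(1-s)(a-b)^2$. It also shows that changing $b$ by $o(1)$, and $a-b$ by a factor $1+o(1)$, changes $H_s$ by a factor $1+o(1)$. Finally,
$$H_s(a,b)\sim\frac{s(1-s)(a-b)^2}{2b(1-b)}\quad\text{if }a-b\to0.\tag{5}$$
All three statements hold uniformly in $s$.

#### 4.1.1 Proof of part (a)

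We show that weights tuned to the worst location of the gap work at every location. The use of first-order optimality for this purpose is borrowed from the theory of tests between convex hypotheses [GJN15].

Fix $M\in\mathcal F_k(\Delta)$, let $a,b$ be as in Section 2.3, and put $x=\tau_{(k+1)}-b$. Since $b+x\in I$ and $b$ is a minimizer, Lemma 1(iii) gives $x\lambda_0\le x\lambda_1$. For any real $y$,
$$\mathbb Ee^{yZ_i}=\prod_{j\ne i}\big\{1+p(M_{ij}e^{yu}+M_{ji}e^{-yv}-1)\big\}^r\le\exp\big\{d\big(\tau_ie^{yu}+(1-\tau_i)e^{-yv}-1\big)\big\}.$$
The last expression increases with $\tau_i$ when $y>0$ and decreases when $y<0$. Items $j\notin S^*$ have $\tau_j\le b+x$, and items $i\in S^*$ have $\tau_i\ge a+x$. Hence
$$\mathbb Ee^{sZ_j}\le e^{-d\Gamma_s+sdx\lambda_0},\qquad\mathbb Ee^{-(1-s)Z_i}\le e^{-d\Gamma_s-(1-s)dx\lambda_1}.$$
Put $z_0=dx\lambda_0$, $F_i=e^{-(1-s)(Z_i-z_0)}$ and $G_j=e^{s(Z_j-z_0)}$. Using $x\lambda_0\le x\lambda_1$, we obtain
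$$\mathbb EF_i\le e^{-d\Gamma_s}\quad(i\in S^*),\qquad\mathbb EG_j\le e^{-d\Gamma_s}\quad(j\notin S^*).\tag{6}$$

Let $z_1=z_0+\log\frac{n-k}k$. An error requires $Z_i\le z_1$ for some $i\in S^*$, or $Z_j\ge z_1$ for some $j\notin S^*$. By (6), Markov's inequality and the union bound, each of these two events has probability at most $k^s(n-k)^{1-s}e^{-d\Gamma_s}$. This proves (3).

Now let $d\ge(1+\epsilon)d^*$. Choose $s$ with $d\Gamma_s\ge(1+0.9\epsilon)\ell_s$, and put $\gamma=\epsilon/15$ and $s'=\min\{s,1-\gamma\}$. Suppose that $s'<s$. Since $b\ge1/5$ on $I_0$, Lemma 1(ii) gives
$$\frac{\Gamma_{s'}}{1-s'}\ge(1-\gamma)5^{-\gamma}\frac{\Gamma_s}{1-s}\ge(1-3\gamma)\frac{\Gamma_s}{1-s}.$$
Also $\ell_{s'}/(1-s')\le\ell_s/(1-s)$. So, whether or not $s'<s$,
$$d\Gamma_{s'}\ge(1-3\gamma)(1+0.9\epsilon)\ell_{s'}\ge(1+\epsilon/2)\ell_{s'}.$$
Since $\ell_{s'}\ge\gamma\log(n-k)$, the claim follows from (3) at $s'$.

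#### 4.1.2 Proof of part (b)

We first embed a selection problem with independent observations in the class $\mathcal F_k(\Delta)$.

**Lemma 2.** *Let $b\in I$ with $\limsup(b+\Delta)<1$. Let $1\le k_0\le k$, $n_0\ge1$ and $m=k_0+n_0=o(n)$. Fix a set $\mathcal C$ of $m$ items, called candidates, and a disjoint set $\mathcal K$ of $k-k_0$ items. For large $n$ there are numbers $b_1$, $b'=b+o(1)$ and $a'=b'+\frac{n-1}{n-m}\Delta$, and a matrix for each $k_0$-subset $\mathcal G\subset\mathcal C$, with the following properties.*

(i) *A candidate beats each non-candidate with probability $a'$ if it lies in $\mathcal G$, and $b'$ otherwise. It beats each other candidate with probability $1/2$. Entries between non-candidates do not depend on $\mathcal G$.*

(ii) *The scores equal $b_1+\Delta$ on $\mathcal G$ and $b_1$ on $\mathcal C\setminus\mathcal G$. They are strictly above $b_1+\Delta$ on $\mathcal K$ and strictly below $b_1$ elsewhere.*

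These matrices lie in $\mathcal F_k(\Delta)$ and have $S^*=\mathcal K\cup\mathcal G$. Call the $N=(n-m)r$ trials of a candidate against non-candidates its *record*. Given $\mathcal G$, the records are independent, and the remaining data carry no information about $\mathcal G$. The next lemma shows that the two possible laws of a record have a common component.

**Lemma 3.** *Let $a'>b'$ stay in a compact subset of $(0,1)$. Let $P$ be the law of $N$ independent trials, each giving no comparison, a win or a loss with probabilities $1-p$, $pa'$ and $p(1-a')$. Define $Q$ likewise from $b'$. Suppose that $\Lambda\to\infty$, $\Lambda=o(N)$, and that $A,B\ge0$ are $O(\Lambda)$ and satisfy*
$$NpH_s(a',b')\le sA+(1-s)B\quad\text{for all }s\in[0,1].\tag{7}$$
*Then there is a probability measure $R$ with $P\ge\pi R$ and $Q\ge\pi'R$, where*
$$\pi\ge e^{-A-o(\Lambda)},\qquad\pi'\ge e^{-B-o(\Lambda)}.$$
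*If $A=o(\Lambda)$, one can also arrange that $\pi\to1$.*

Draw $\mathcal G$ uniformly at random. Generate each record from $R$ with probability $\pi$ for members of $\mathcal G$ and $\pi'$ for other candidates. Otherwise, generate it from the corresponding residual law. Let $\mathcal A$ be the set of *ambiguous* candidates, meaning those whose record came from $R$. Then
$$U=|\mathcal A\cap\mathcal G|\sim\mathrm{Bin}(k_0,\pi),\qquad V=|\mathcal A\setminus\mathcal G|\sim\mathrm{Bin}(n_0,\pi')$$
are independent.

Reveal $\mathcal A$ and $\mathcal G\setminus\mathcal A$ to the estimator. Every $U$-subset of $\mathcal A$ then has the same likelihood of being $\mathcal G\cap\mathcal A$, so the posterior is uniform. Consequently
$$\mathcal R\ge1-\mathbb E\binom{U+V}U^{-1}.\tag{8}$$

Now suppose that $d\le(1-\epsilon)d^*$, so that $d\Gamma_s\le(1-\epsilon)\ell_s$ for all $s$. By Lemma 1 and the minimax theorem on $I_0\times[0,1]$, a single $b\in I_0$ satisfies
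$$dH_s(b+\Delta,b)\le(1-\epsilon)\ell_s\quad\text{for all }s\in[0,1].$$
Apply Lemma 2 with this $b$ and with
$$n_0=\lceil n/\log n\rceil,\qquad k_0=\min\{k,n_0\}.\tag{9}$$
We have $Np\le d$ and $H_s(a',b')=(1+o(1))H_s(b+\Delta,b)$ uniformly in $s$. Moreover $\log k_0\ge(1-o(1))\log k$ and $\log n_0\sim\log(n-k)$. So (7) holds for large $n$ with
$$\Lambda=\log n,\qquad A=(1-\epsilon/2)\log k_0,\qquad B=(1-\epsilon/2)\log n_0.$$

Lemma 3 gives $n_0\pi'\to\infty$, so $V\to\infty$ in probability. If $\log k_0=o(\log n)$, then $\pi\to1$. If $\log k_0/\log n$ is bounded away from zero, then $k_0\pi\to\infty$. In both cases $U\ge1$ w.h.p. Since $\binom{U+V}U\ge V+1$ when $U\ge1$, the bound (8) gives $\mathcal R\to1$.

#### 4.1.3 Proof of part (c)

*Upper bound.* We refine the union bound with a fractional power, following Gallager [Gal65].

Fix $i\in S^*$ and $j\notin S^*$. Up to constant multiples, $F_i$ and $G_j$ are products over trials, and they share only the $r$ trials of the pair $\{i,j\}$. In such a trial both factors equal one with probability $1-p$, and otherwise both are $e^{O(\Delta)}$. Their covariance is therefore $O(p\Delta^2)$, and their means are bounded away from zero. Since $rp\Delta^2=d\Delta^2/(n-1)\to0$, we get
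$$\mathbb EF_iG_j\le(1+o(1))\,\mathbb EF_i\,\mathbb EG_j$$
uniformly in $M$, $s$, $i$ and $j$.

Let $s\ge1/2$ and $\varrho=(1-s)/s\le1$. If $Z_j\ge Z_i$, then $F_iG_j^{\varrho}\ge1$. By Hölder's inequality and (6), the error probability is at most
$$\begin{aligned}\sum_{i\in S^*}\mathbb E\Big[F_i\Big(\sum_{j\notin S^*}G_j\Big)^\varrho\Big]&\le\sum_{i\in S^*}(\mathbb EF_i)^{1-\varrho}\Big(\sum_{j\notin S^*}\mathbb EF_iG_j\Big)^\varrho\\&\le(1+o(1))\,k(n-k)^\varrho e^{-(1+\varrho)d\Gamma_s}\\&=(1+o(1))\,e^{-(d\Gamma_s-\ell_s)/s}.\end{aligned}$$
For $s<1/2$, exchange the roles of $F$ and $G$ and use the power $s/(1-s)$. This replaces the last denominator by $1-s$. Optimizing over $s$ gives $\mathcal R\le(1+o(1))e^{-\mathcal E}$.

*Lower bound.* Note that $\mathcal E=O(\log n)$. The function
$$dH_s(b+\Delta,b)-\ell_s-\mathcal E\{ws+(1-w)(1-s)\}$$
is convex in $(b,w)\in I_0\times[0,1]$ and concave in $s\in[0,1]$. By the definition of $\mathcal E$, its minimum over $(b,w)$ is nonpositive for each $s$. The minimax theorem gives one pair $(b,w)$ at which it is nonpositive for all $s$.

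Use this $b$ and the sizes (9) in Lemma 2. Then (7) holds with $\Lambda=\log n$ and
$$A=(1+o(1))(\log k+w\mathcal E),\qquad B=(1+o(1))\big(\log(n-k)+(1-w)\mathcal E\big).$$
By (8) and Lemma 3,
$$\mathcal R\ge\tfrac12\,\mathbb P[U\ge1]\,\mathbb P[V\ge1]\ge\tfrac18\min\{1,k_0\pi\}\min\{1,n_0\pi'\}\ge e^{-\mathcal E-o(\log n)}.\qquad\square$$

#### 4.1.4 Proof of Lemma 1

Part (i) holds because weighted geometric means are concave and exponentials are convex.

Part (ii) is Taylor's formula in $a$ around $b$. Indeed, $H_s$ and $\partial_aH_s$ vanish at $a=b$, and
$$\partial_a^2H_s=s(1-s)\{a^{s-2}b^{1-s}+(1-a)^{s-2}(1-b)^{1-s}\}.$$

For part (iii), direct differentiation gives
$$s(e^{(1-s)v}-e^{-(1-s)u})-(1-s)(e^{su}-e^{-sv})=s(1-s)(\lambda_1-\lambda_0).$$
At $(a,b)=(\frac12+\Delta,\frac12)$, the substitution $e^z=1+y$ yields
$$\lambda_1-\lambda_0=-\int_{-2\Delta}^{2\Delta}y(1+y)^{s-2}\,dy>0.$$
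By convexity, $H_s(b+\Delta,b)$ is strictly increasing for $b\ge1/2$. Since $\tau_-<1/2$, the claim follows. $\square$

#### 4.1.5 Proof of Lemma 2

Put $\delta=2m/(n-1)=o(1)$. The length of $I$ exceeds $1/2-\Delta$, so $[\tau_-+\delta,\ \tau_+-\Delta-\delta]$ is nonempty for large $n$. Let $b_1$ be its point nearest to $b$, and set
$$b'=\frac12+\frac{n-1}{n-m}\Big(b_1-\frac12\Big).$$
Then $a',b'\in(0,1)$ for large $n$, and the entries prescribed in (i) give the candidates the stated scores.

Let members of $\mathcal K$ always beat the other non-candidates, and use probability $1/2$ within each of these two groups. A member of $\mathcal K$ has
$$(n-1)(1-\tau_i)\le\tfrac{k-1}2+m,$$
so $\tau_i\ge\tau_+-\delta/2>b_1+\Delta$. Any other non-candidate has
$$(n-1)\tau_i\le\tfrac{n-k-1}2+m,$$
so $\tau_i\le\tau_-+\delta/2<b_1$. $\square$

#### 4.1.6 Proof of Lemma 3

We use exponential tilting, as in [SGB67]. Let $Y=\log(dP/dQ)$ and
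$$\psi(s)=\log\mathbb E_Qe^{sY}=N\log\big(1-pH_s(a',b')\big).$$
Condition (7) at $s=1/2$ gives $Np(a'-b')^2=O(\Lambda)$. In particular $pH_s\to0$ uniformly in $s$. After multiplying $A$ and $B$ by $1+o(1)$, we may thus assume that $-\psi(s)\le sA+(1-s)B$.

Let $R_s=e^{sY-\psi(s)}Q$. Under $R_s$ the trials are independent. Each is a comparison with probability at most $p$, and a comparison contributes $O(a'-b')$ to $Y$. Hence, for some constant $C$,
$$\psi''(s)=\operatorname{Var}_{R_s}Y\le C\Lambda\quad\text{on }[0,1].$$
Define
$$K_P(s)=D_{\rm KL}(R_s\|P)=(s-1)\psi'(s)-\psi(s),\qquad K_Q(s)=D_{\rm KL}(R_s\|Q)=s\psi'(s)-\psi(s).$$
Since $sK_P+(1-s)K_Q=-\psi$, the closed sets $\{K_P\le A\}$ and $\{K_Q\le B\}$ cover $[0,1]$. They contain $1$ and $0$ respectively, so by connectedness they share a point $s$.

Let $\Omega=\{|Y-\psi'(s)|\le\Lambda^{2/3}\}$. Chebyshev's inequality gives $R_s(\Omega)\to1$. On $\Omega$,
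$$\frac{dP}{dR_s}\ge e^{-K_P(s)-\Lambda^{2/3}},\qquad\frac{dQ}{dR_s}\ge e^{-K_Q(s)-\Lambda^{2/3}}.$$
So $R=R_s(\cdot\mid\Omega)$ has the required properties.

Finally, let $A=o(\Lambda)$. Since $\psi(1)=0$, Taylor's formula gives, for every $\gamma\in(0,1)$,
$$K_Q(1)=\psi'(1)\le-\psi(1-\gamma)/\gamma+C\gamma\Lambda\le B+A/\gamma+C\gamma\Lambda.$$
Letting $\gamma\to0$ slowly shows that $K_Q(1)\le B+o(\Lambda)$. We may therefore use $s=1$, for which $R_s=P$, and take $\pi=P(\Omega)\to1$. $\square$

### 4.2 Proof of Corollary 1

(a) We have $1/2\in I_0$ for large $n$, so (5) gives $\Gamma_s\sim2s(1-s)\Delta^2$ uniformly in $s$. Formula (4) now follows from the identity
$$\inf_{0<s<1}\frac{sA+(1-s)B}{s(1-s)}=(\sqrt A+\sqrt B)^2\qquad(A,B\ge0).\tag{10}$$
Similarly,
$$\frac{\mathcal E}{\log n}\to\sup_s\frac{\big(2\alpha^2s(1-s)-s\kappa-(1-s)\big)_+}{\max\{s,1-s\}}.$$
Since $\kappa\le1$, we may restrict to $s\ge1/2$. There we maximize $2\alpha^2(1-s)+1-\kappa-1/s$. The maximizer is $s=\max\{1/2,\ 1/(\sqrt2\alpha)\}$, which gives the stated values.

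(b) If $\rho=0$, then $I_0$ shrinks to the point $1/2$, and $\Gamma_s\sim H_s(\frac12+\Delta,\frac12)$ uniformly in $s$. The relation $\ell_s\sim(s\kappa+1-s)\log n$ holds uniformly if $\kappa>0$. If $\kappa=0$, it holds pointwise and as a uniform lower bound. In both cases the infimum converges as claimed.

If $\rho>0$, then $\ell_s\sim\log n$ uniformly. By the minimax theorem,
$$\sup_s\Gamma_s=\min_{b\in I}\max_sH_s(b+\Delta,b).$$
The inner maximum is convex in $b$. It is symmetric about $(1-\Delta)/2$, because $H_s(a,b)=H_{1-s}(1-b,1-a)$. The interval $I$ converges to $[(1-\rho)/2,\ 1-\rho/2-\Delta]$, and $b_*$ is the point of this interval nearest to $(1-\Delta)/2$. This proves the limit.

When $\Delta\le\rho$, symmetry in $s$ makes $s=1/2$ optimal. When $\kappa=0$, concavity shows that $H_s/(1-s)$ increases to the Kullback–Leibler divergence as $s\uparrow1$. $\square$

### 4.3 Proof of Proposition 1

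For two consecutively ranked items, the difference of their values of $W-L$ has mean at least $2d\Delta$ and variance at most $2npr$. By Bernstein's inequality, it is nonpositive with probability at most $e^{-(1-o(1))d\Delta^2}$. A union bound over the $n-1$ such pairs proves the first claim.

For the converse, fix $\eta>0$ with $n\Delta\le1-\eta$ for large $n$. Take $m=2\lfloor n/\log n\rfloor$ candidates, and split the other items into two halves. The upper half always beats the lower half. Each half is ordered, and within it an earlier item beats a later one with probability $1-\eta/2$.

Candidates beat each other with probability $1/2$. Group them into pairs and put $\Delta'=\frac{n-1}{n-m}\Delta$. The two members of pair $l$ beat all non-candidates with probabilities $\frac12+(2l-1)\Delta'$ and $\frac12+2l\Delta'$. An independent fair coin for each pair decides which member gets which value.

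The candidates' scores are $\frac12+o(1)$ and are spaced by $\Delta$. The other scores are at distance at least $\eta/4-o(1)$ from $1/2$, and within each half they are spaced by $(1-\eta)/(n-1)\ge\Delta$. So these matrices belong to the class.

By (5), Lemma 3 applies uniformly to the pairs, with $\Lambda=\log n$ and $A=B=\frac12(1-\epsilon/2)\log n$. Independently for each pair, both members are ambiguous with probability at least $n^{-1+\epsilon/2-o(1)}$. The number of such pairs therefore tends to infinity in probability. Their coins remain independent and fair given the data and the ambiguous set, so the probability of guessing all of them tends to zero. $\square$

### 4.4 Proof of Theorem 2

In this proof $Z_i=(1-c)W_i-cL_i$. We have $\mathbb EZ_i=d(\tau_i-c)$, and a trial against item $j$ contributes variance $p\,\phi(M_{ij})$. The function $\phi$ is concave and $3$-Lipschitz on $[0,1]$. In particular, $\operatorname{Var}Z_i\le d\,\phi(\tau_i)$.

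#### 4.4.1 Proof of part (a)

Put $\widehat\tau_i=c+Z_i/d$. For $j\notin S^*$ and $0<x\le\Delta$, let $z=\tau_{(k+1)}+x-\tau_j\ge x$. Then $\phi(\tau_j)\le\Phi_c/4+3z$, and Bernstein's inequality gives
$$\mathbb P[\widehat\tau_j\ge\tau_{(k+1)}+x]\le\exp\Big\{-\frac{dz^2}{\Phi_c/2+7z}\Big\}\le\exp\Big\{-\frac{2dx^2}{\Phi_c}+o(d\Delta^2)\Big\}.$$
The same bound holds for $\mathbb P[\widehat\tau_i\le\tau_{(k)}-x]$ when $i\in S^*$. Apply these two bounds with, respectively,
$$x_0=\sqrt{\frac{\Phi_c\log(n-k)}{2d}}+y,\qquad x_1=\sqrt{\frac{\Phi_c\log k}{2d}}+y,$$
where $y$ is defined by $x_0+x_1=\Delta$. By (4) and the hypothesis, $y/\Delta$ is bounded below by a positive constant, and $d\Delta^2\to\infty$. The union bound leaves an error of at most $2\exp\{-2dy^2/\Phi_c+o(d\Delta^2)\}\to0$.

#### 4.4.2 Proof of part (b)

By Theorem 1(b) we may assume that $d\ge d^*/2$, so $d/\log n\to\infty$. Let $\tau^\circ$ maximize $\phi$ on $[\tau_-,\tau_+]$, and put $b=\min\{\tau^\circ,\ \tau_+-\epsilon/24\}$. Then $b\in I$ for large $n$. Since $\Phi_c\ge1$, we also have $4\phi(b)\ge(1-\epsilon/2)\Phi_c$.

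Take any matrix from Lemma 2 with this $b$ and the sizes (9). Comparisons among candidates contribute the same mean to every candidate. By Bernstein's inequality, w.h.p. all these contributions deviate from their mean by at most
$$O\big(\sqrt{(dm/n)\log n}+\log n\big)=o\big(\sqrt{d\log n}\big).$$

The contributions of the records are independent, and each has variance $(1+o(1))\sigma^2$, where $\sigma^2=d\,\phi(b)$. Their means on $\mathcal G$ and on $\mathcal C\setminus\mathcal G$ differ by $d\Delta$. Kolmogorov's inequality (or Chebyshev's, for $\mathcal G$ when $k_0$ is bounded) therefore gives, w.h.p.,
$$\max_{j\in\mathcal C\setminus\mathcal G}Z_j-\min_{i\in\mathcal G}Z_i\ge(1-o(1))\,\sigma\big(\sqrt{2\log k}+\sqrt{2\log(n-k)}\big)-d\Delta.$$
By (4), the ratio of $d\Delta$ to the first term on the right is at most $\sqrt{(1-\epsilon)/(1-\epsilon/2)}+o(1)<1$. So the rule fails w.h.p. $\square$

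### 4.5 Proof of Theorem 3

The assumptions give $\Lambda_0\to\infty$ and $0\le\Lambda_1\le2\Lambda_0$.

#### 4.5.1 Proof of part (a)

Fix any sequence of matrices in the class, and label the items in decreasing order of score. Split them into consecutive blocks $\mathcal T,\mathcal M_+,\mathcal M_-,\mathcal B$ of sizes $k-h$, $h$, $h$ and $n-k-h$. Every $k$-set $S$ satisfies
$$|S^*\setminus S|=h+|\mathcal T\setminus S|-|\mathcal M_+\cap S|=h+|\mathcal B\cap S|-|\mathcal M_-\setminus S|.\tag{11}$$
Put $\mu_i=\mathbb EX_i=\sqrt d\,(2\tau_i-1)$, and define
$$N_{\mathcal T}(x)=\#\{i\in\mathcal T:X_i<x\},\qquad N_{\mathcal B}(x)=\#\{i\in\mathcal B:X_i>x\}.$$
Then $|\mathcal T\setminus S_0|=N_{\mathcal T}(t)$ and $|\mathcal B\cap S_0|=N_{\mathcal B}(t)$. The following lemma is proved in Section 4.5.3.

**Lemma 4.** *The following hold for large $n$.*

(i) *The number of items in a fixed set whose $X_i$ lies above a fixed level has variance at most its mean. The same holds for the number below a fixed level.*

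(ii) *For $z\ge10$, we have $\mathbb P[X_i-\mu_i>z-25]\ge25\,\mathbb P[X_i-\mu_i>z]$. The same holds for $\mu_i-X_i$.*

*Step 1: two pairs of tail counts.* Since $d/\Lambda_0\to\infty$, Bernstein's inequality gives
$$\mathbb P[|X_i-\mu_i|>x]\le e^{-x^2/2+o(\Lambda_0)}\quad\text{for }0\le x=O(\sqrt{\Lambda_0}).$$
Put $D=\epsilon\sqrt{\Lambda_0}/10$ and $\theta=e^{-D^2/3}$. The hypothesis implies
$$\mu_{k-h}-\mu_{k+h+1}\ge\sqrt{2\Lambda_0}+\sqrt{2\Lambda_1}+4D.$$
Let $t_1=\mu_{k+h+1}+\sqrt{2\Lambda_0}+2D$. By Markov's inequality, w.h.p.
$$N_{\mathcal B}(t_1-D)\le\theta(h+1),\qquad N_{\mathcal T}(t_1)\le\theta(1+h^2/n).\tag{12}$$

For the mirror statement, put $\Lambda_0'=\log\frac k{h+1}$, $\Lambda_1'=\log\frac n{1+h^2/k}$ and $z=\log(h+1)$. Then
$$\Lambda_1=\Lambda_0'+\min\{z,\Lambda_0\}+O(1),\qquad\Lambda_1'=\Lambda_0+\min\{z,\Lambda_0'\}+O(1).$$
Since $0\le\Lambda_0'\le\Lambda_0$, concavity of the square root gives
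$$\sqrt{\Lambda_0'}+\sqrt{\Lambda_1'}\le\sqrt{\Lambda_0}+\sqrt{\Lambda_1}+O(1).$$
So, with $t_2=\mu_{k-h}-\sqrt{2\Lambda_0'}-2D$, we also have w.h.p.
$$N_{\mathcal T}(t_2+D)\le\theta(h+1),\qquad N_{\mathcal B}(t_2)\le\theta(1+h^2/k).\tag{13}$$

If $h$ is bounded, then $g=0$ for large $n$ and both counts in (12) vanish. Hence $N_{\mathcal T}(t)=0$ or $N_{\mathcal B}(t)=0$, and (11) gives success. From now on let $h\to\infty$. Then $g$ and the four counts in (12) and (13) are $o(h)$.

*Step 2: reduction to two cases.* By Chebyshev's inequality, $X_i-\mu_i$ exceeds $10$ with probability at least $2q:=\frac34\mathbb P[\xi_i>12]>0$. It exceeds $-10$ with probability at least $0.98$. The same bounds hold for $\mu_i-X_i$. So, by Lemma 4(i), w.h.p.:

- at least $qh$ items of $\mathcal M_+$ lie above $\mu_k+10$, and at least $h/2$ lie above $\mu_k-10$;
- at least $qh$ items of $\mathcal M_-$ lie below $\mu_k-10$, and at least $h/2$ lie below $\mu_k+10$.

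If $|S^*\setminus S_0|\le h-g$, the estimator succeeds whichever exchange it makes. By (12), $\min\{N_{\mathcal T}(t),N_{\mathcal B}(t)\}=o(h)$. So (11) shows that this situation holds whenever $|t-\mu_k|\le10$. Using (11) again, only two cases remain:

- Case I: $t>\mu_k+10$ and $N_{\mathcal B}(t)\ge h/4$.
- Case II: $t<\mu_k-10$ and $N_{\mathcal T}(t)\ge h/4$.

*Step 3: in Case I, the estimator makes the first exchange.* By (12), we have $t<t_1-D$, and at least $k-h-o(h)\ge k+1-h'$ items have $X_i\ge t_1$. Thus $X_{[k+1-h']}-t>D$.

By continuity, there is a deterministic $t_0$ with $\mathbb EN_{\mathcal B}(t_0)=h/5$. By Lemma 4(i), $N_{\mathcal B}(t_0)<h/4$ w.h.p., and then Case I forces $t_0>t>\mu_k+10$.

When $t_0>\mu_k+10$, Lemma 4(ii) gives $\mathbb EN_{\mathcal B}(t_0-25)\ge5h$, so $N_{\mathcal B}(t_0-25)\ge4h$ w.h.p. Counting $\mathcal T$ as well, at least $k+3h-o(h)\ge k+h'$ items lie above $t-25$. Thus $t-X_{[k+h']}\le25<D$, as required.

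*Step 4: in Case I, the exchange succeeds.* At least $h/4-o(h)\ge g$ members of $S_0$ lie below $t_1$. So all removed items lie below $t_1$, and $|\mathcal T\setminus\widehat S|\le N_{\mathcal T}(t_1)$. By (11), it suffices to show that
$$|\mathcal M_+\cap\widehat S|\ge N_{\mathcal T}(t_1).$$
This is immediate if $N_{\mathcal T}(t_1)=0$. It is also immediate if $|\mathcal M_+\cap S_0|\ge h/2$, since only $g=o(h)$ items are removed.

Otherwise, (12) forces $h^2/n\ge1/(2\theta)$. Hence $N_{\mathcal T}(t_1)\le2\theta h^2/n$ and $g\ge h/(2\Lambda_0)$. Given the $X_i$, the number of added items in $\mathcal M_+$ is hypergeometric, with mean at least
$$\frac{gh}{2n}\ge\frac{h^2}{4n\Lambda_0}\ge\frac{N_{\mathcal T}(t_1)}{8\theta\Lambda_0}.$$
Its variance is at most its mean, and $\theta\Lambda_0\to0$. By Chebyshev's inequality, it is at least $N_{\mathcal T}(t_1)$ w.h.p.

Case II follows from Steps 3 and 4 after reversing signs and exchanging $(\mathcal T,\mathcal M_+,t_1)$ with $(\mathcal B,\mathcal M_-,t_2)$, so that (13) replaces (12). The estimator then makes the second exchange. Its random items are drawn from the $k$ members of $S_0$, so $h^2/k$ replaces $h^2/n$ throughout Step 4.

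#### 4.5.2 Proof of part (b)

Apply Lemma 2 with $k-h$ in place of $k$, with $b=1/2$, and with
$$n_0=\lceil n/\Lambda_0\rceil,\qquad k_0=\min\{k-h,n_0\}.$$
We have $\Lambda_0h/n_0\le\Lambda_0^2e^{-\Lambda_0}\to0$. Hence $k_0\ge\max\{h,\ k/\Lambda_0\}$ for large $n$.

Draw $\mathcal G$ uniformly, and then draw a uniform $h$-subset $\mathcal J$ of $\mathcal C\setminus\mathcal G$. Raise by $\zeta>0$ the probability that a member of $\mathcal J$ beats a non-candidate. For small $\zeta$, the matrix lies in $\mathcal F_{k,h}(\Delta)$ and has $S^*=\mathcal K\cup\mathcal G\cup\mathcal J$.

The sample space is finite, so we can choose $\zeta$ such that the law of the data changes by at most $1/n$ in total variation. It is therefore enough to bound the success probability for this target when the data are generated with $\zeta=0$. Then $\mathcal J$ is independent of the data given $\mathcal G$.

By (5) and (10), Lemma 3 applies with
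$$\Lambda=\Lambda_0,\qquad A=(1-\epsilon/2)\Lambda_1,\qquad B=(1-\epsilon/2)\Lambda_0.$$
Define $\mathcal A,U,V$ as in Section 4.1.2. Since $n_0\pi'\ge(h+1)e^{\epsilon\Lambda_0/2-o(\Lambda_0)}$, we have $V/(h+1)\to\infty$ in probability.

Put $\nu=1+\lfloor\Lambda_0h^2/n_0\rfloor$, so that $\nu\le1+\lfloor h/2\rfloor$ for large $n$. We claim that $U\ge\nu$ w.h.p. If $\Lambda_1=o(\Lambda_0)$, then $\pi\to1$, so $U>k_0/2\ge h/2$ w.h.p. If $\Lambda_1/\Lambda_0$ is bounded away from zero, then
$$k_0\pi\ge(1+h^2/n)\,e^{\epsilon\Lambda_1/2-o(\Lambda_0)},\qquad\nu\le1+\Lambda_0^2h^2/n,$$
so $k_0\pi/\nu\to\infty$. This proves the claim.

On the event $U\ge\nu$, reveal $\mathcal A$, the set $\mathcal G\setminus\mathcal A$, and $U-\nu$ uniformly chosen members of $\mathcal G\cap\mathcal A$. Together with $\mathcal K$, this identifies $k-h-\nu$ members of $S^*$. Every other item belongs to $S^*$ with posterior probability at most
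$$\omega=\frac\nu{\nu+V}+\frac h{n_0}.$$
An estimate that omits $j\ge0$ of the identified items contains $h+\nu+j$ other items. For success, at least $\nu+j$ of these must lie in $S^*$. By Markov's inequality, this has posterior probability at most
$$\omega\,\frac{h+\nu+j}{\nu+j}\le\omega\,\frac{h+\nu}\nu\le\frac{h+\nu}{\nu+V}+\frac1{\Lambda_0}+\frac h{n_0}.$$
The right side tends to zero in probability. $\square$

#### 4.5.3 Proof of Lemma 4

(i) Condition on the number of wins minus losses of $i$ against $j$. Then $X_i$ and $X_j$ are independent. The conditional probability of $\{X_i>x\}$ is nondecreasing in this number, and that of $\{X_j>x\}$ is nonincreasing. The two indicators therefore have nonpositive covariance, and summing over pairs proves the claim. Counts below a level are handled in the same way.

(ii) For large $n$, the variable $S=X_i-\mu_i$ is a sum of independent centered terms bounded by $13$, with total variance at most $2$. By Chebyshev's inequality, any fixed sub-sum exceeds $10$ with probability at most $1/50$, and exceeds $-2$ with probability at least $1/2$. This proves the claim for $10\le z\le23$.

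For $z>23$, let $\Omega$ be the event that some partial sum exceeds $z-23$. The first such partial sum lies in $(z-23,\ z-10]$. Applying the two bounds to the remaining terms gives
$$\mathbb P[S>z]\le\mathbb P[\Omega]/50,\qquad\mathbb P[S>z-25]\ge\mathbb P[\Omega]/2.$$
The same argument applies to $-S$. $\square$

## 5 Discussion

We have determined the minimax threshold and the polynomial error exponent for top-$k$ recovery without a model. Counting remains optimal at this precision, provided that losses are counted along with wins and given the right weight.

Several questions remain. Theorems 2 and 3 assume a vanishing gap, and their analogues for a fixed gap are open. We have not described the limiting error when $d/d^*\to1$. Our converses concern the full model-free class, so parametric subclasses may have smaller thresholds in the sparse regime. Finally, it would be interesting to find sharp constants for the general monotone requirements of [SW18]. Theorem 3 suggests that they must account for what random guessing can achieve.
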